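# How Far a Trained Positional Head Extrapolates: A Sharp Law for Rotary and Sinusoidal Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

If an attention head can represent a rule at every length, how far past the training length does the *trained* head follow that rule? Han, Chai and Wang (2026) studied which rules a positional head can realize and left open what training selects. We solve this selection problem for fixed-offset tasks under rotary (RoPE) and sinusoidal encodings, where an all-length solution exists.

For the standard frequencies, the regularized cross-entropy fit misses that solution. Its accuracy tends to zero with the test length, for every weight decay outside a discrete set. For generic frequencies we determine the first failing length $H$ up to constant factors. With $m$ frequencies, large training length $L_0$ and small weight decay $\lambda$,

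$$H\asymp L_0\,\frac{(2+R)^{m-1}}{\log^m(2+R)},\qquad R=L_0\lambda^{m/4},$$

with probability arbitrarily close to one. A regularized head therefore reaches about $L_0^m$, while the max-margin head reaches only a constant multiple of $L_0$. Away from the transition point, gradient flow obeys the same law with $1/\lambda$ proportional to the training time, so longer training shortens extrapolation. The law is the same for the relative and the absolute encoding. Its cause is a phase error created by the causal mask, whose limit in the regularized regime is an explicit Cauchy distribution. The results concern one positional head with a fixed number of frequencies.

## 1 Introduction

Length generalization (LG) requires that a rule valid at all lengths exist in the model class, and that training on short sequences find it. Han et al. (2026) separated these requirements in a model of one positional attention head. Their theorems address existence. The main positive case is that a relative encoding such as RoPE can attend to a fixed offset at every length.

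They list the second requirement as open: for which encodings and tasks does the *fitted* kernel transfer? Their experiments suggest that the fit succeeds for RoPE and fails for sinusoidal encodings, although both families contain a perfect kernel. We show that the fit fails for both, and we determine where.

**An example.** Train a head with three generic frequencies to attend to the previous token, using weight decay $\lambda=L_0^{-\omega}$. For $0<\omega<4/3$, its first error occurs at length $L_0^{3-3\omega/2}$, up to logarithms. For $\omega\ge4/3$, and for the max-margin solution, it occurs at a length of order $L_0$. Fitting the training rows more confidently turns a cubic range into a linear one.

**Contributions.**

1. **The generalizing kernel is not selected** (Theorem 1). This deterministic result covers the standard schedule with base $10^4$ and every training length with at least two scored rows.
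2. **A sharp extrapolation law** (Theorem 2). Upper and lower bounds match up to constants, uniformly over all small weight decays and including the max-margin limit. The law also holds for the standard geometric schedule with a random base. Corollary 1 expresses it through the training loss.
3. **The two encodings make the same error** (Theorem 3). At large training length the sinusoidal fit has the phase error of the RoPE fit, to first order.
4. **Overtraining and a repair** (Theorem 4, Proposition 1). Along gradient flow the range decays as a power of the training time. Mirroring the competitors during training makes the RoPE range infinite.

**Organization.** §2 reviews earlier work. §3–4 define the model and the horizon. §5 gives the results, §6 relates them to published experiments, and §7 states their limits. Appendix A contains the full proofs.

## 2 Related Work

**Rotary encodings and LG.** Barbero et al. (2025) construct fixed-offset heads for RoPE (Su et al., 2024), and Jerad et al. (2026) bound the range of such a construction at finite precision. Singh et al. (2026) show that a rotary kernel transfers when its phases are aligned with the target, and that misalignment removes this guarantee. They assume alignment and leave open whether training produces it. We answer that question for the positional channel. Failure of RoPE is often attributed to frequencies that do not complete a period during training (Peng et al., 2024). The failure proved here persists when every frequency completes many periods.

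**Theory of LG.** Huang et al. (2025) and Izzo et al. (2025) give conditions under which long enough training inputs determine behaviour at all lengths. Lee (2026) obtains Diophantine rates for the worst-case difference between bounded rotary transformers tested on short inputs. Wen et al. (2026) prove a polynomial lower bound on the extrapolation length of a copying model with two-dimensional RoPE.

**Implicit bias.** Weakly regularized and long-trained classifiers approach a max-margin direction (Rosset et al., 2004; Soudry et al., 2018; Lyu and Li, 2020), as does attention (Tarzanagh et al., 2023). These results fix the data. Here the margin vanishes as $L_0$ grows, and the answer depends on the joint limit.

**Toral translations.** We describe near-returns of a rotation by a random lattice, following Marklof and Strömbergsson (2010) and Dolgopyat and Fayad (2015). Cauchy laws for rotations go back to Kesten (1960). Our identification of the limit adapts the complex-analytic argument for cotangent sums (Pitman and Williams, 1967; Aizenman and Warzel, 2015).

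**Positioning.** To our knowledge, no earlier result gives matching bounds on the first failing length of a trained rotary or sinusoidal head.

| Work | Object studied | Conclusion about length |
|---|---|---|
| Han et al. | realizable kernels; numerical fits | existence criterion |
| Singh et al. | kernel assumed aligned | all-length argmax transfer |
| Jerad et al. | constructed kernel | precision-dependent range |
| Wen et al. | large-margin 2D-RoPE copier | lower bound |
| This paper | ridge, max-margin and gradient-flow solutions | matching upper and lower bounds |

## 3 Setup

We use the single causal, positional-only head of Han et al. Given frequencies $\theta\in\mathbb R^m$, position $i$ has features $\varphi(i)=(\cos i\theta_k,\sin i\theta_k)_{k\le m}$. Query $i$ gives key $j\le i$ the logit $\varphi(i)^\top W\varphi(j)$.

The **sinusoidal family** allows every $W\in\mathbb R^{2m\times2m}$. The **RoPE family** allows block-diagonal $W$ whose $2\times2$ blocks are scaled rotations. We set $\|W\|^2=\frac12\|W\|_F^2$.

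The task is a fixed offset $\delta\ge0$. Query $i\ge\delta$ is *correct* if key $i-\delta$ is its strict argmax. We index that row by $r=i-\delta$, and its keys $j=r-n$ by the *lag* $n\in\{-\delta,\dots,r\}$. The target has lag $0$.

**Normal form.** Let $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$, with its uniform probability measure. The logit of lag $n$ minus that of the target is $f(r\theta;n\theta)$, where

$$f(u;x)=\sum_{k=1}^m\big[-a_k(u)(1-\cos x_k)+b_k(u)\sin x_k\big].\tag{1}$$

For RoPE, $a$ and $b$ are constant vectors. For the sinusoidal family they are trigonometric polynomials with frequencies $\pm e_l-e_k$ (App. A.1). We write $\bar a,\bar b$ for their means.

If some $\theta_k/2\pi$ is irrational, the kernel with $a=(1,\dots,1)$ and $b=0$ is correct at every length. It belongs to both families.

Attending to the fixed *absolute* position $\delta$, with a constant query and sinusoidal keys, becomes the RoPE problem on setting $n=j-\delta$. Our results therefore cover that task too.

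## 4 The Selected Kernel and Its Horizon

There are $N=L_0-\delta$ training rows. Their mean attention cross-entropy is

$$\ell(W)=\frac1N\sum_{r=0}^{N-1}\log\sum_{n=-\delta}^{r}e^{f(r\theta;n\theta)}.$$

We study three selection rules.

- For $\lambda>0$, $W_\lambda$ minimizes $\ell(W)+\frac\lambda2\|W\|^2$. This is the exact form of the regularized fit that Han et al. compute approximately.
- $W_0$ is the max-margin kernel. It has least norm subject to $f(r\theta;n\theta)\le-1$ on all training rows and nonzero lags.
- $W(t)$ solves the gradient flow $\dot W=-\nabla\ell(W)$ with $W(0)=0$.

As in Han et al., $\alpha_L(W)$ is the fraction of correct queries in $[L_0,L)$. The **horizon** $H(W)$ is the position of the first incorrect query, or $\infty$ if there is none. It does not change when the logits are multiplied by a positive number. The **phase error** is $\phi(u)=(b_k(u)/a_k(u))_{k\le m}$.

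We call random frequencies **generic** in either of two cases:

- **(F1)** $m\ge1$, and $\theta$ has a density on $\mathbb R^m$.
- **(F2)** $m\ge7$, $\theta_k=\beta^{-(k-1)/m}$, and the base $\beta$ has a density on $(1,\infty)$.

The density may be concentrated on an arbitrarily small neighbourhood. We write $X\asymp_P Y$ when both $X/Y$ and $Y/X$ are bounded in probability.

## 5 Theory

**The common mechanism.** The function (1) peaks at the target $x=0$ only if $b=0$. Otherwise there is a region next to the origin, of radius about $|\phi|$, in which a key beats the target. The orbit $n\theta$ enters it after about $|\phi|^{-m}$ steps.

Lags $n$ and $-n$ pull $b$ in opposite directions. The causal mask removes almost all negative lags, so these pulls do not cancel. The work lies in computing what remains and proving that it is nonzero.

**Theorem 1 (The generalizing kernel is not selected).** *Let $\theta_1>\dots>\theta_m>0$ be algebraic numbers, as in the standard schedule with any rational base $\beta>1$. Let $L_0\ge\delta+2$. In either family, for every $\lambda$ outside a discrete subset of $(0,\infty)$,*

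$$\alpha_L(W_\lambda)\to0\qquad(L\to\infty).$$

*Proof.* The objective is analytic with positive definite Hessian, so $W_\lambda$ is analytic in $\lambda$. Stationarity gives $\lambda\bar b=-\partial_{\bar b}\ell(W_\lambda)$. As $\lambda\to\infty$ we have $W_\lambda\to0$, and hence

$$-\lambda\,\theta\cdot\bar b\ \longrightarrow\ \frac1N\sum_{r<N}\frac1{r+\delta+1}\sum_{n=-\delta}^r\sum_k\theta_k\sin n\theta_k=\sum_{n\ge1}c_n\sum_k\theta_k\sin n\theta_k .$$

The $c_n$ are rational and only finitely many are nonzero. Also $c_1\neq0$: it is positive if $\delta=0$, and equals $-1/(N(\delta+1))$ otherwise. For the largest $n$ with $c_n\ne0$, the exponential $e^{in\theta_1}$ occurs exactly once on the right. By the Lindemann–Weierstrass theorem the limit is nonzero. Thus $\theta\cdot\bar b\neq0$ outside a discrete set of $\lambda$. Fix such a $\lambda$.

Since $\pi$ is transcendental, an integer vector $\nu$ satisfies $\nu\cdot\theta\in2\pi\mathbb Z$ only when $\nu\cdot\theta=0$. By the Kronecker–Weyl theorem, $(n\theta)_{n\ge1}$ equidistributes in the connected subtorus $\mathbb G=\overline{\mathbb R\theta}$. Every nonzero frequency $\pm e_l-e_k$ is nontrivial on $\mathbb G$. The analytic function $\theta\cdot b(u)$ therefore has nonzero mean on $\mathbb G$, and so is nonzero almost everywhere there.

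At such a point $u$, we have $f(u;z\theta)>0$ for some small real $z$. By density, $f(u;n\theta)>0$ for some $n\ge1$. So the open sets

$$O_K=\Big\{u\in\mathbb G:\max_{1\le n\le K}f(u;n\theta)>0\Big\}$$

increase to full measure. Every row $r\ge K$ with $r\theta\in O_K$ is incorrect, so the incorrect rows have density one. ∎

Han et al. observed non-selection numerically for the sinusoidal family. Theorem 1 proves it, and shows that RoPE shares it. Our main result locates the failure.

**Theorem 2 (Extrapolation law).** *Fix a generic frequency law, an offset $\delta$, and either family. Put*

$$R=L_0\lambda^{m/4},\qquad h(L_0,\lambda)=L_0\,\frac{(2+R)^{m-1}}{\log^m(2+R)}.$$

*For every $p>0$ there are $C,L_*,\lambda_*>0$ such that, for all $L_0\ge L_*$ and $0\le\lambda\le\lambda_*$,*

$$\Pr\big[\,h/C\le H(W_\lambda)\le Ch\,\big]\ge1-p .$$

In particular $H(W_0)\asymp_P L_0$, and for $\lambda=L_0^{-\omega}$,

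$$H(W_\lambda)\asymp_P\begin{cases}L_0^{\,m-\omega m(m-1)/4}\,/\log^m L_0,&0<\omega<4/m,\\[2pt] L_0,&\omega\ge4/m.\end{cases}\tag{2}$$

*Proof sketch (full proof in App. A.2–A.6).* After rescaling, the lags whose phases nearly coincide with the target's form a random lattice.

When $R\to\infty$, the fitted peak has width of order $\lambda^{1/4}$, and about $R$ training lags fall inside it. In a row containing $j$ of them, their pulls cancel up to a relative error of order $1/j$. Averaging over rows gives $|\phi|\asymp_P\lambda^{1/4}\log R/R$. An exact distributional identity rules out further cancellation.

When $R$ is bounded, the fit converges to the solution of a convex problem on the lattice. We show that this solution has nonzero phase almost surely, which gives $|\phi|\asymp_P L_0^{-1/m}$. In both cases $H\asymp_P|\phi|^{-m}$. ∎

**Corollary 1 (Horizon and training loss).** *For generic frequencies, as $L_0\to\infty$ and $\lambda\to0$, the training loss $\ell=\ell(W_\lambda)$ determines the order of the horizon:*

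$$H(W_\lambda)\asymp_P L_0\,\frac{e^{(m-1)\ell}}{(1+\ell)^m}.$$

A fit with bounded training loss thus extrapolates by at most a bounded factor. Changing the temperature at test time cannot help, because the argmax is wrong.

**Theorem 3 (The phase error).** *Assume generic frequencies, and let $L_0\to\infty$ and $\lambda\to0$, with $\lambda=0$ allowed.*

*(a) The two families have the same phase error to first order:*

$$|\phi^{\rm RoPE}|\asymp_P h^{-1/m},\qquad \frac{\sup_u|\phi^{\sin}(u)-\phi^{\rm RoPE}|}{|\phi^{\rm RoPE}|}\to0\ \text{ in probability}.$$

*(b) If $R\to\infty$, then*

$$\frac{L_0}{\log R}\Big(\frac{\lambda}{2\pi^2}\Big)^{(m-1)/4}\phi^{\rm RoPE}$$

*converges in law to the isotropic Cauchy distribution with characteristic function $v\mapsto e^{-|v|}$.*

The sinusoidal head has $4m^2$ parameters and no built-in translation invariance. Part (a) shows that it learns this invariance to an accuracy finer than the error it shares with RoPE.

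**Theorem 4 (Training time).** *Assume generic frequencies. Run gradient flow for time $t=L_0^{\omega}$, where $\omega>0$ and $\omega\ne4/m$. As $L_0\to\infty$, formula (2), Corollary 1 and Theorem 3 hold for $W(t)$, with $\lambda$ replaced by $1/(2t)$.*

The proof is in App. A.7. For $m\ge2$ the horizon therefore falls like $t^{-m(m-1)/4}$ until it reaches order $L_0$.

The next result confirms that the one-sided training window causes the failure.

**Proposition 1 (Mirrored training).** *In the RoPE family, train row $r$ against all lags $|n|\le\max(r,\delta)$. If every $\theta_k/2\pi$ is irrational, then $H(W_\lambda)=\infty$ for all $L_0\ge\delta+2$ and $\lambda\ge0$.*

*Proof.* With or without mirroring, the optimality conditions give weights $\mu_j\ge0$ on the nonzero training lags, not all zero, such that

$$a_k=\sum_j\mu_j(1-\cos j\theta_k),\qquad b_k=-\sum_j\mu_j\sin j\theta_k.\tag{3}$$

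Hence every $a_k>0$. The mirrored problem is invariant under $b\mapsto-b$ and has a unique solution, so $b=0$. Then (1) is negative at every nonzero lag. ∎

The added logits depend on positions alone, so mirroring uses no future tokens.

## 6 Relation to Published Experiments

We report no new experiments. Han et al. find $\alpha_L=1$ for RoPE on fixed offsets with $L_0=20$ and 8 to 32 frequencies. This is compatible with our theorems, whose constants depend on $m$. With many frequencies the first failure can be very late.

**Proposition 2 (Wide heads fail late).** *Let the $\theta_k$ be independent and uniform on $[0,2\pi]$, and let $L\ge L_0\ge\delta+2$. With probability at least $1-2Le^{-m/18}$, every RoPE fit $W_\lambda$, $\lambda\ge0$, has $H\ge L$.*

*Proof.* Put $\Gamma(n)=\frac1m\sum_k\cos n\theta_k$. By Hoeffding's inequality, with the stated probability $|\Gamma(n)|<1/3$ for all $0<|n|<L$. By (3), the logit gap at a nonzero lag $n$ available at length $L$ is

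$$-m\sum_j\mu_j\big[1-\Gamma(n)-\Gamma(j)+\Gamma(n-j)\big]<0.\qquad∎$$

Vasylenko et al. (2026) observe that longer training harms extrapolation in language models, which agrees in direction with Theorem 4. They also find that weight decay worsens the effect. That is opposite to Theorem 2, so the mechanism studied here cannot be the only one acting in their models.

## 7 Limitations

1. **Architecture.** We treat one positional head with supervised attention, a linear parameterization and exact arithmetic. Content, depth, factored query and key weights, and Adam are outside the analysis.
2. **Asymptotics.** Theorems 2–4 fix $m$ and require $L_0^{1/m}$ to be large. They are not numerical forecasts for heads with dozens of frequencies.
3. **Success criterion.** Correctness means strict argmax, as in Han et al. For large $R$ the softmax is diffuse, and using the long horizon requires lowering the temperature after training.
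4. **Uncovered cases.** For a specified rational base we prove failure, but not its rate. We do not treat gradient flow at $\omega=4/m$.

## 8 Conclusion

Rotary and sinusoidal heads can represent a fixed offset at every length, but causal training misses the required phases by a computable amount. For generic frequencies, that error sets the horizon, which ranges from about $L_0^m$ under regularization to order $L_0$ at maximum margin. Asymptotically, the degree of fitting determines how far these heads extrapolate, and the choice between the two encodings does not.

## Appendix A. Full Proofs

### A.1 The normal form

Identify each feature pair with a complex number. A real $2\times2$ block acts as $z\mapsto cz+c'\bar z$ and has squared Frobenius norm $2(|c|^2+|c'|^2)$. After absorbing the rotation by $\delta\theta$, the logit of lag $n$ in row $r$ is $\operatorname{Re}\sum_kz_k(r\theta)e^{in\theta_k}$. Here $z_k$ is an arbitrary complex combination of the characters with frequencies $\pm e_l-e_k$, and $\|W\|^2=\sum_k\|z_k\|_2^2$. RoPE corresponds to constant $z_k$. Writing $z_k=a_k-ib_k$ gives (1).

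Every nonzero frequency of $z_k$ has negative $k$th coordinate, so no two are opposite. Hence $b_k$ determines $z_k$ up to a real constant. Either family is therefore parameterized by $(\bar a,b)\in\mathbb R^m\times V$, with

$$a=\bar a+Jb,\qquad\|W\|^2=|\bar a|^2+\|b\|_*^2,\qquad\|b\|_*^2:=\|b\|_2^2+\|Jb\|_2^2 .$$

Here $V$ is a finite-dimensional space of $\mathbb R^m$-valued trigonometric polynomials that contains the constants. The linear map $J$ vanishes on constants and has mean-zero values. Neither $V$ nor $J$ depends on $\theta$.

### A.2 Rescaling and random lattices

For $\varepsilon>0$ put $M=(2\pi/\varepsilon)^m$. The *coordinates of a kernel at scale $\varepsilon$* are $w=(A,B)=(\varepsilon^2\bar a,\varepsilon b)$. The ridge objective becomes

$$\ell(w)+\tfrac\rho2|w|_\varepsilon^2,\qquad\rho=\lambda\varepsilon^{-4},\qquad|w|_\varepsilon^2=|A|^2+\varepsilon^2\|B\|_*^2,$$

and

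$$f(u;\varepsilon y)=\sum_k\Big[-\big(A_k+\varepsilon(JB)_k(u)\big)\frac{1-\cos\varepsilon y_k}{\varepsilon^2}+B_k(u)\frac{\sin\varepsilon y_k}{\varepsilon}\Big].$$

Let $\Omega=(0,\infty)^m\times V$ and $q_{A,B}(y)=-\frac12\sum_kA_ky_k^2+B\cdot y$. As $\varepsilon\to0$, uniformly in $u$ and for $w$ in compact subsets of $\Omega$,

$$f(u;\varepsilon y)\to q_{A,B(u)}(y)\ \text{ locally uniformly in }y,\qquad e^{f(u;\varepsilon y)}\le Ce^{-c|y|^2}\ \text{ for }|y|_\infty\le\pi/\varepsilon.\tag{4}$$

The bound uses $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$.

Define a unimodular lattice in $\mathbb R\times\mathbb R^m$, and its dual, by

$$\Lambda_\varepsilon=\Big\{\Big(\frac nM,\frac{n\theta+2\pi p}{\varepsilon}\Big):n\in\mathbb Z,\ p\in\mathbb Z^m\Big\},$$

$$\Lambda_\varepsilon^*=\Big\{\Big(M\Big(j-\frac{\nu\cdot\theta}{2\pi}\Big),\frac{\varepsilon\nu}{2\pi}\Big):j\in\mathbb Z,\ \nu\in\mathbb Z^m\Big\}.$$

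Their points are written $(s,y)$ and $(\sigma,\eta)$ respectively. Each lag $n$ corresponds to the point with $s=n/M$ and $\varepsilon y\in[-\pi,\pi)^m$.

The lattice $\Lambda_\varepsilon$ determines $\theta$ modulo $2\pi$, and hence every fit. We may therefore use Skorokhod's theorem to turn its convergence in law into almost sure convergence.

We use three known results.

**(E) Equidistribution.** *Under (F1) or (F2), $\Lambda_\varepsilon$ converges in law, as $\varepsilon\to0$, to a Haar-random unimodular lattice.*

Duality preserves Haar measure, so it suffices to consider $\Lambda^*_\varepsilon$. Under (F1) this is equidistribution of expanding horospheres (Eskin and McMullen, 1993).

For (F2) we use the following case of Shah and Yang (2024, Theorem 1.2). Suppose $-\theta/2\pi$ lies on an analytic curve whose parameter has a density, and whose affine span is a hyperplane $\{x_1=x^\circ\}\subset\mathbb R^m$ with $m\ge3$. Then equidistribution holds provided that, for every $C$, the inequality $|qx^\circ+p|\le C|q|^{-m}$ has finitely many integer solutions. Their other two obstructions cannot occur for such a hyperplane.

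Our curve is $-(1,z,\dots,z^{m-1})/2\pi$ with $z=\beta^{-1/m}$, so $x^\circ=-1/2\pi$. The condition holds for $m\ge7$, because $\pi$ has irrationality measure below $8$ (Zeilberger and Zudilin, 2020).

**(N) Non-divergence** (Kleinbock and Margulis, 1998, Theorem 5.2, for polynomial maps). *Let $z\mapsto g(z)\in SL_{m+1}(\mathbb R)$ be polynomial. Suppose that at some point of a ball, $g(z)\mathbb Z^{m+1}$ has no nonzero vector shorter than $1/2$. Then it has a nonzero vector shorter than $\kappa$ on at most a fraction $C\kappa^{c}$ of the ball. The constants $C,c>0$ depend only on the dimensions and the degree.*

The covolume hypothesis in their statement follows from ours by Minkowski's theorem.

**(C) Convex limits.** *Suppose convex functions $F_j$ converge pointwise to $F$ on an open convex set $\Omega$. Then they converge locally uniformly there. If $F$ has a unique minimizer in $\Omega$, minimizers of $F_j$ converge to it. If the sublevel sets of $F$ are compact in $\Omega$ and $c\ge\min F$, then eventually $\{F_j\le c\}\subset\{F\le c+1\}$.*

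The last two claims follow from the first by restricting to segments that start at a minimizer of $F$.

Call a lattice $\Lambda$ *typical* if no nonzero vector of $\Lambda$ or $\Lambda^*$ has a zero coordinate, and no vector of $\Lambda$ has $s=1$. Haar-almost every lattice is typical. For a typical lattice, Kronecker's theorem makes every coordinate half-axis dense in $\mathbb R^{m+1}/\Lambda$. Equivalently:

**(K)** For every nonempty open set $O$ and signed coordinate vector $e$, the lattice meets $O+ze$ for arbitrarily large $z$.

**Lemma 1 (Small divisors).** *As $\varepsilon\to0$, the following quantity is bounded in probability:*

$$D_\varepsilon=\sum_{(\sigma,\eta)\in\Lambda^*_\varepsilon\setminus0}\sigma^{-2}(1+|\eta|)^{-5m-3}.$$

*Proof.* By absolute continuity, we may take the parameter ($\theta$ under (F1), $z$ under (F2)) uniform on a ball. By (E), the hypothesis of (N) holds for $\Lambda_\varepsilon^*$ for all small $\varepsilon$. Apply (N) at the scales $2^{-j}\varepsilon$ and take a union bound. With probability at least $1-C\kappa^c$, every nonzero $(\sigma,\eta)\in\Lambda^*_\varepsilon$ satisfies

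$$\max\big(2^{jm}|\sigma|,\,2^{-j}|\eta|\big)\ge\kappa2^{-j/2}\qquad\text{for all }j\ge0 .$$

Taking the least $j$ with $|\eta|<\kappa2^{j/2}$ gives $|\sigma|\ge c_\kappa(1+|\eta|)^{-2m-1}$. Each summand is then at most $C_\kappa(1+\sigma^2)^{-1}(1+|\eta|)^{-m-1}$. The lattice is $\kappa$-separated, so the sum is bounded in terms of $\kappa$. ∎

**Lemma 2 (From phase to horizon).** *Let $\varepsilon\to0$. Suppose the coordinates at scale $\varepsilon$ of some positive multiple of a random kernel $W$ converge in law to $(A^*,B^*)\in\Omega$, where $B^*$ is almost surely a nonzero constant vector. Then $H(W)\asymp_P\varepsilon^{-m}$.*

*Proof.* From any subsequence, extract one along which the coordinates and $\Lambda_\varepsilon$ converge jointly in law, and realize the convergence almost surely. By (E) the limit lattice $\Lambda$ is typical. We need no independence between it and $(A^*,B^*)$.

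The set $\{q_{A^*,B^*}>0\}$ is open and nonempty. By (K) it contains $y$ for some $(s,y)\in\Lambda$ with $s>0$. By (4), the approximating lags $n\sim sM$ beat the target in row $n$. Hence $\limsup H/M\le s$.

By (4) there is also a $K$ such that every lag with $|y|>K$ loses to the target. For some $s_0>0$, the set $\{|s|\le s_0,\ |y|\le K\}$ contains no nonzero point of $\Lambda$, and eventually none of $\Lambda_\varepsilon$. Hence $\liminf H/M\ge s_0$. ∎

To prove Theorems 2 and 3, it suffices to treat sequences $L_0\to\infty$, $\lambda\to0$ along which $R$ has a limit in $[0,\infty]$. Indeed, a failure of either theorem would persist along such a sequence. We take the three kinds of limit in turn.

### A.3 The case $R\to\infty$

Choose $\varepsilon=(2\lambda)^{1/4}$, so that $\rho=1/2$. Put

$$\tilde R=N/M\asymp R,\qquad\gamma=\log\tilde R/\tilde R .$$

Almost surely $\nu\cdot\theta\notin2\pi\mathbb Z$ for all integer $\nu\ne0$; fix such a $\theta$. We work along the indices at which $D_\varepsilon\le K$, and constants may depend on $K$. By Lemma 1, the resulting $o(1)$ estimates hold in probability.

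The bound $D_\varepsilon\le K$ excludes short dual vectors. By Mahler's criterion it confines $\Lambda_\varepsilon$ to a compact set of lattices.

**Step 1: sums along the orbit.** Call a smooth function $\psi$ on $\mathbb T^m$ *localized* if $\psi(\varepsilon y)$ and its $y$-derivatives up to order $5m+3$ are $O(e^{-c|y|^2})$ on $|y|_\infty\le\pi/\varepsilon$. Integrals in $y$ are over this cube. We claim that, uniformly in $r\ge0$,

$$\sum_{n=-\delta}^r\psi(n\theta)=\frac rM\int\psi(\varepsilon y)\,dy+O(1).\tag{5}$$

Integration by parts on the torus gives $|\hat\psi(\nu)|\le CM^{-1}(1+\varepsilon|\nu|)^{-5m-3}$. Also $|e^{i\nu\cdot\theta}-1|\ge4|\sigma|/M$, where $(\sigma,\varepsilon\nu/2\pi)$ is the dual vector with least $|\sigma|$. Therefore

$$\sum_{\nu\ne0}\frac{|\hat\psi(\nu)|}{|e^{i\nu\cdot\theta}-1|^2}\le CMD_\varepsilon .\tag{6}$$

Define

$$U(x)=\sum_{\nu\ne0}\frac{\hat\psi(\nu)e^{i\nu\cdot x}}{e^{i\nu\cdot\theta}-1},\qquad c_\psi=-U(-\delta\theta).$$

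Then $U(x+\theta)-U(x)=\psi(x)-\hat\psi(0)$, so

$$\sum_{n=-\delta}^r\big(\psi(n\theta)-\hat\psi(0)\big)=c_\psi+U((r+1)\theta).\tag{7}$$

By (6), the sum of $U(n\theta)$ over any interval of integers is $O(M)$.

Since $\Lambda_\varepsilon$ has boundedly many points in each unit cube, $\sum|\psi(n\theta)|=O(1)$ over any window of $\lceil M\rceil$ consecutive lags. On each such window, $U(n\theta)$ thus has bounded oscillation and bounded average. Hence $U(n\theta)=O(1)$ for all $n$. This proves (5), and also $c_\psi=O(1)$.

**Step 2: the limiting loss.** Consider the product of $e^{f(u;\cdot)}$ with at most two of the features $(1-\cos x_k)/\varepsilon^2$ and $\sin x_k/\varepsilon$. It is localized, uniformly in $u$ and for $w$ in compact subsets of $\Omega$.

The partition function $Z_r$ of row $r$ is at least $1$, so (5) gives $Z_r\asymp1+r/M$. The first two softmax moments of the features then differ from their continuum values by $O((1+r/M)^{-1})$.

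We now average over rows, using (4), the equidistribution of $r\theta$, and a Gaussian integral. This gives

$$\ell(w)-\log\tilde R+1\ \longrightarrow\ F_\infty(w):=\sum_k\Big[\frac12\log\frac{2\pi}{A_k}+\frac{\|B_k\|_2^2}{2A_k}\Big].\tag{8}$$

The convergence is locally uniform on $\Omega$, together with first and second derivatives. The function $F_\infty+|A|^2/4$ has the unique minimizer $(\mathbf 1,0)$. By (C), the fit converges to it.

**Step 3: the force on the phase.** At $B=0$ the weight $g=e^f$ does not depend on the row. Let $S_r,P_r\in\mathbb R^m$ be the sums, over $-\delta\le n\le r$, of $g\sin x/\varepsilon$ and $g(1-\cos x)/\varepsilon^2$ at $x=n\theta$. For $\chi\in V$,

$$\partial_B\ell(A,0)[\chi]=\frac1N\sum_{r<N}\Big[\chi(r\theta)\cdot\frac{S_r}{Z_r}-\varepsilon(J\chi)(r\theta)\cdot\frac{P_r}{Z_r}\Big].$$

Both ratios are bounded. On the $j$th window of $\lceil M\rceil$ rows their variation is $O(1/j)$, so their total variation is $O(\log\tilde R)$. By summation by parts, a nonzero frequency $\nu$ of $\chi$ or $J\chi$ contributes

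$$O\Big(\frac{\log\tilde R}{N|e^{i\nu\cdot\theta}-1|}\Big)=o(\gamma).$$

Only the constant part of $\chi$ remains.

The vector-valued function $\psi=g\sin x/\varepsilon$ is odd, so (7) gives $S_r=c_\psi+U((r+1)\theta)$. Put $\zeta=\int g(\varepsilon y)\,dy$. For $r\ge M$, (5) gives $1/Z_r=M/(\zeta r)+O(M^2/r^2)$. Summation by parts gives $\sum_{M\le r<N}U((r+1)\theta)/r=O(1)$. Hence

$$\frac1N\sum_{r<N}\frac{S_r}{Z_r}=\gamma\,\frac{c_\psi}{\zeta}+O(1/\tilde R).$$

Let $c_\varepsilon$ denote $c_\psi$ at $A=\mathbf 1$. Step 1 applied to $\partial_A\psi$ shows that $c_\psi$ is uniformly Lipschitz in $A$ near $\mathbf 1$. The $B$-Hessian of $F_\infty$ at $(\mathbf 1,0)$ is the identity in $L^2$. So whenever $(A,B)\to(\mathbf 1,0)$,

$$\partial_B\ell(A,B)=B+\gamma(2\pi)^{-m/2}c_\varepsilon+o(\|B\|_2+\gamma).\tag{9}$$

At the fit, stationarity gives $\partial_B\ell=O(\varepsilon^2\|B\|_2)$. Thus, in both families,

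$$A=\mathbf 1+o(1),\qquad B=-\gamma(2\pi)^{-m/2}\big(c_\varepsilon+o(1)\big).\tag{10}$$

**Step 4: the law of $c_\varepsilon$.** First take $\delta=0$ and $\theta$ uniform on the torus. At $A=\mathbf 1$, $g$ is the characteristic function of a random vector $\nu\in\mathbb Z^m$ with independent coordinates. Each coordinate is a difference of two independent Poisson variables of mean $1/(2\varepsilon^2)$. In particular $\hat g\ge0$.

Use $\psi=-\varepsilon\nabla g$ and $(e^{ix}-1)^{-1}=-\frac12-\frac i2\cot\frac x2$. For $v\in\mathbb R^m$ this gives

$$v\cdot c_\varepsilon=\frac\varepsilon2\sum_{\nu\ne0}\hat g(\nu)\,(\nu\cdot v)\cot\frac{\nu\cdot\theta}2 .$$

Let $X(\theta)$ be a finite partial sum. For $\operatorname{Im}z>0$, each term of $X(\theta+zv)$ has nonpositive imaginary part. So $\mathbb E\,e^{-iX(\theta+zv)}$ is bounded and holomorphic in $z$. It is invariant under real shifts of $z$, and is therefore constant.

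As $z\to i\infty$, each factor $(\nu\cdot v)\cot(\cdot)$ tends to $-i|\nu\cdot v|$. Compare this with $z\to0$, and then let the partial sums exhaust the almost surely convergent series. We obtain

$$\mathbb E\,e^{-iv\cdot c_\varepsilon}=\exp\Big(-\frac12\sum_\nu\hat g(\nu)\,|\varepsilon\nu\cdot v|\Big)\longrightarrow e^{-|v|/\sqrt{2\pi}}.\tag{11}$$

The limit holds because $\varepsilon\nu$ has identity covariance and converges to a standard Gaussian.

Now take any $\delta$ and any generic frequency law. By (6) and (7), the average of $S_r$ over $0\le r<K'M$ equals $c_\varepsilon+O(D_\varepsilon/K')$. By (E) and (4), for fixed $K'$ this average converges in law to

$$\sum_{(s,y)\in\Lambda,\ 0<s\le K'}(1-s/K')\,y\,e^{-|y|^2/2},$$

with $\Lambda$ Haar-random. The negative lags disappear because a typical lattice has no nonzero point with $s=0$. This law depends on neither $\delta$ nor the frequency distribution. Letting $K'\to\infty$ and using Lemma 1 extends the limit (11) to all cases.

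**Step 5: the horizon.** At scale $\varepsilon\gamma$, the kernel $\gamma^{-2}W_\lambda$ has coordinates $(A,B/\gamma)$. By (10) and (11), these satisfy the hypothesis of Lemma 2. Hence

$$H\asymp_P(\varepsilon\gamma)^{-m}\asymp L_0R^{m-1}/\log^mR .$$

### A.4 The case $R\to R_0\in(0,\infty)$

In this subsection and the next, choose $\varepsilon$ so that $M=N$, and realize $\Lambda_\varepsilon\to\Lambda$ almost surely, with $\Lambda$ typical. Here $\rho\to\rho_0\in(0,\infty)$.

For each integer $\nu\neq0$ we have $N\operatorname{dist}(\nu\cdot\theta/2\pi,\mathbb Z)\to\infty$. Otherwise $\Lambda^*$ would contain a nonzero vector $(\sigma,0)$. By Weyl's criterion, $r\theta$ equidistributes on every interval of rows whose length is proportional to $N$.

**The limiting problem.** For $A\in(0,\infty)^m$, $B\in\mathbb R^m$ and $0<\xi\le1$, define

$$Z_\xi(A,B)=1+\sum_{(s,y)\in\Lambda,\ 0<s\le\xi}e^{q_{A,B}(y)},\qquad F_\Lambda(A,B)=\int_0^1\log Z_\xi\,d\xi+\frac{\rho_0}2|A|^2 .$$

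By (4), the partition function over lags $-\delta\le n\le\xi N$ converges to $Z_\xi(A,B(u))$, uniformly in $u$, for all but countably many $\xi$. It is also bounded and monotone in $\xi$. Splitting the rows into short intervals therefore shows that the objective converges on $\Omega$ to

$$\int_{\mathbb T^m}F_\Lambda(A,B(u))\,du .$$

By (K), the lattice has the following property.

**(K′)** For each $k$ and each sign, there are lattice points with $0<s\le1/2$ and $\pm y_k\to\infty$ whose other coordinates stay bounded.

Under (K′), finitely many of these vectors $y$ have the unit ball in their convex hull. So $\log Z_{1/2}\ge|B|-C|A|$. If $(A,B)$ approaches a point with some $A_k=0$, then (K′) and Fatou's lemma give $Z_{1/2}\to\infty$. Hence $F_\Lambda$ has compact sublevel sets.

Its Hessian is positive definite. The penalty controls every direction with a nonzero $A$-component, and the vectors $y$ span $\mathbb R^m$. Thus $F_\Lambda$ has a unique minimizer $(A^*,B^*)$. By (C), the fits in both families converge to it, with $B^*$ constant in $u$.

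**The phase is nonzero.** The shears $\Lambda^v=\{(s,y+sv):(s,y)\in\Lambda\}$, $v\in\mathbb R^m$, preserve Haar measure and (K′).

The function $F_{\Lambda^v}(A,B)$ is jointly real-analytic. Indeed, the Gaussian series extends to a small complex neighbourhood of any real $(A,B,v)$, on which $\operatorname{Re}Z_\xi\ge1/2$ for all $\xi$. By the implicit function theorem, $v\mapsto B^*(\Lambda^v)$ is analytic. It therefore vanishes either identically or on a null set.

The lattices for which it vanishes identically form a shear-invariant set. Closed noncompact subgroups of $SL_{m+1}(\mathbb R)$ act ergodically on the space of lattices (Moore, 1966), so this set is null or conull. By Fubini's theorem, either $B^*\neq0$ almost surely or $B^*=0$ almost surely.

Suppose the latter. We can then choose matrices $g\to I$ in $SL_{m+1}(\mathbb R)$ such that $g\mathbb Z^{m+1}$ is typical and has $B^*=0$. We can also arrange that the top row $(g_{00},\dots,g_{0m})$ satisfies $g_{01}>0$, and $g_{0k}/g_{01}\to0$ for $k\ge2$.

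Fix $0<\xi<1$. The image of an integer point $(n,p)$ with $n\neq0$ eventually lies outside the slab $0<s\le\xi$. For $p\ne0$, exactly one of the images of $\pm(0,p)$ eventually lies inside. If $p_1\neq0$, it is the one with $p_1>0$. By dominated convergence,

$$F_{g\mathbb Z^{m+1}}(A,0)\to\log Z(A)+\frac{\rho_0}2|A|^2,\qquad Z(A)=\frac12+\frac12\sum_{p\in\mathbb Z^m}e^{q_{A,0}(p)} .$$

This limit has a unique minimizer $A^\circ\in(0,\infty)^m$, and $A^*\to A^\circ$ by (C). But then

$$0=\partial_{B_1}F_{g\mathbb Z^{m+1}}(A^*,0)\longrightarrow\frac1{Z(A^\circ)}\sum_{p_1>0}p_1e^{q_{A^\circ,0}(p)}>0,$$

a contradiction. So $B^*\ne0$ almost surely, and Lemma 2 gives $H\asymp_PL_0$.

### A.5 The case $R\to0$, including $\lambda=0$

Now $\rho\to0$. Let $Y=\{y:(s,y)\in\Lambda,\ 0<s\le1\}$. This set is locally finite and does not contain $0$. Define

$$G(w)=\sup_{u\in\mathbb T^m,\ y\in Y}q_{A,B(u)}(y),\qquad\mathcal C=\{w\in\mathbb R^m\times V:G(w)\le-1\}.$$

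**The limiting problem.** The set $\mathcal C$ is closed, convex and nonempty.

It lies in $\Omega$. To see this, suppose $A_k\le0$ and fix $u$. By (K), there are $y\in Y$ with $B_k(u)y_k\ge0$ and all other coordinates arbitrarily small. Hence $G(w)\ge0$.

By (K′), $B$ is bounded on $\mathcal C$ when $A$ is bounded. Thus $\mathcal C_K=\mathcal C\cap\{|A|\le K\}$ is a compact subset of $\Omega$.

Let $w^*=(A^*,B^*)$ minimize $|A|^2/2$ over the points of $\mathcal C$ with constant $B$. Only finitely many linear constraints matter near $w^*$. So there are lattice points $(s_j,y_j)$ with $0<s_j\le1$, and multipliers $\mu_j>0$, such that

$$q_{A^*,B^*}(y_j)=-1,\qquad A_k^*=\tfrac12\sum_j\mu_jy_{jk}^2,\qquad\sum_j\mu_jy_j=0 .$$

The span of these points contains the $s$-axis, since $\sum_j\mu_js_j>0$. If the span were a proper subspace, some nonzero dual vector would annihilate it. That vector would have $\sigma=0$, contrary to typicality. So the points span $\mathbb R^{m+1}$.

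This implies uniqueness. The vector $A^*$ is unique by strict convexity. If $(A^*,B)$ is feasible, the numbers $(B-B^*)\cdot y_j$ are nonpositive and have weighted sum zero. They all vanish, so $B=B^*$. Applying this to each value $B(u)$ shows that $w^*$ is the unique minimizer of $|A|$ on all of $\mathcal C$.

**The phase is nonzero.** Suppose $B^*=0$. Then $m+1$ linearly independent lattice vectors satisfy $\sum_kA_k^*y_{jk}^2=2$. The square matrix with rows $(1,y_{j1}^2,\dots,y_{jm}^2)$ is therefore singular.

Write $\Lambda=g\mathbb Z^{m+1}$ and fix the integer coordinates of these vectors. The determinant is then a polynomial in $g$. It is not identically zero on the connected group $SL_{m+1}(\mathbb R)$, since some $g$ gives the vectors the $y$-parts $0,e_1,\dots,e_m$. Its zero set is therefore null. There are countably many choices of integer coordinates, so $B^*\ne0$ almost surely.

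**Convergence of the constraints.** Let $G_\varepsilon(w)$ be the largest logit gap $f(r\theta;n\theta)$ over training rows and nonzero lags. Suppose $w_\varepsilon\to w\in\Omega$. By (4), $\limsup G_\varepsilon(w_\varepsilon)\le G(w)$.

Conversely, $G(w)$ is attained at some $u$ and some lattice point with $s<1$. By equidistribution, for each $\kappa>0$ a fixed positive fraction of rows has a competitor with gap at least $G(w)-\kappa$. Thus $G_\varepsilon(w_\varepsilon)\to G(w)$. Writing $\ell_r$ for the loss of row $r$, we also have, eventually and for all $T\ge1$,

$$c_\kappa\log\big(1+e^{T(G(w)-\kappa)}\big)\le\ell(Tw_\varepsilon)\le\max_r\ell_r(Tw_\varepsilon)\le Ce^{(T-1)G_\varepsilon(w_\varepsilon)}.\tag{12}$$

Let $\mathcal C_\varepsilon$ be either of the convex sets

$$\{w:G_\varepsilon(w)\le-1\}\qquad\text{or}\qquad\{w:\ell(Tw)\le e^{-T}\},$$

where $T\to\infty$ at any rate. By the preceding bounds, $(1+\kappa)w^*\in\mathcal C_\varepsilon$ eventually, for each $\kappa>0$. Also, any limit in $\Omega$ of points of $\mathcal C_\varepsilon$ lies in $\mathcal C$.

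**Lemma 3.** *If $w_\varepsilon\in\mathcal C_\varepsilon$ and $|w_\varepsilon|_\varepsilon$ is bounded, then $\operatorname{dist}(w_\varepsilon,\mathcal C_K)\to0$ for some $K$. If $\limsup|w_\varepsilon|_\varepsilon\le|A^*|$, then $w_\varepsilon\to w^*$.*

*Proof.* Distances are taken in a fixed norm. Let $K$ exceed $2|A^*|$ and all $|w_\varepsilon|_\varepsilon$. If the first claim failed, then along a subsequence the segment from $2w^*$ to $w_\varepsilon$ would contain a point at a fixed small distance from $\mathcal C_K$. These points lie in $\mathcal C_\varepsilon$ and in a compact subset of $\Omega$, and they have $|A|\le K$. Any limit point thus lies in $\mathcal C_K$, a contradiction. The second claim follows from the uniqueness of $w^*$. ∎

**Convergence of the fit.** Passing to a subsequence, assume that $\lambda$ is always zero or always positive.

If $\lambda=0$, the fit minimizes $|w|_\varepsilon$ over the first set $\mathcal C_\varepsilon$. Comparison with $(1+\kappa)w^*$ and Lemma 3 show that it converges to $w^*$.

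If $\lambda>0$, comparison with large fixed multiples of $w^*$, using (12) and $\rho\to0$, gives $\ell(W_\lambda)\to0$. Put $T=-\log\ell(W_\lambda)$. A ridge solution has least norm among kernels of no greater loss. So $W_\lambda/T$ minimizes $|w|_\varepsilon$ over the second set $\mathcal C_\varepsilon$, and it too converges to $w^*$.

In both cases Lemma 2 gives $H\asymp_PL_0$.

### A.6 Theorems 2 and 3, and Corollary 1

The three cases prove Theorem 2.

For Theorem 3, note that $\phi_k=\varepsilon B_k/(A_k+\varepsilon(JB)_k)$, which is unchanged by scaling the kernel. In A.4 and A.5, the two families have the same limit $(A^*,B^*)$, with $B^*\neq0$. In A.3 both satisfy (10) with the same $c_\varepsilon$, whose limit law has no atom at zero. This proves (a).

Part (b) follows from (10), (11) and

$$\varepsilon\gamma(2\pi)^{-(m+1)/2}\sim\Big(\frac{2\pi^2}{\lambda}\Big)^{(m-1)/4}\frac{\log R}{L_0}.$$

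Finally, (8) gives $\ell=\log R+O_P(1)$ in A.3, while $\ell=O_P(1)$ in the other two cases. Substituting into Theorem 2 proves Corollary 1. ∎

### A.7 Theorem 4

At scale $\varepsilon$ and time $\tau=\varepsilon^4t$, the trajectory $w(\tau)$ is the gradient flow of $\ell$ for the norm $|\cdot|_\varepsilon$. We use four standard properties of convex gradient flows started at zero (Brezis, 1973):

- $\frac{d}{d\tau}\ell=-|\dot w|_\varepsilon^2$.
- The speed $|\dot w|_\varepsilon$ is nonincreasing.
- $|w(\tau)|_\varepsilon\le2|v|_\varepsilon$ whenever $\ell(v)\le\ell(w(\tau))$.
- For every $v$,

$$\ell(w(\tau))+\frac{|w(\tau)-v|_\varepsilon^2}{2\tau}\le\ell(v)+\frac{|v|_\varepsilon^2}{2\tau}.\tag{13}$$

**The case $\omega<4/m$.** Work as in A.3 with $\varepsilon=t^{-1/4}$, so the final time is $\tau=1$.

Fix $\kappa\in(0,1)$. Apply (13) with $v=(\sqrt\tau\,\mathbf 1,0)$, and use (8) and (C). Uniformly for $\tau\in[\kappa/2,1]$, we eventually have

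$$\sum_k\Big[-\frac12\log\frac{A_k}{\sqrt\tau}+\frac{\|B_k\|_2^2}{2A_k}+\frac12\Big(\frac{A_k}{\sqrt\tau}-1\Big)^2\Big]\le\frac m2+2 .$$

Thus $c\sqrt\tau\le A_k\le C\sqrt\tau$ and $\|B\|_2\le C$, with constants depending only on $m$.

By (8), the loss drops by $O_\kappa(1)$ on this interval. So the speed is $O_\kappa(1)$ on $[\kappa,1]$, and there $\partial_B\ell=O_\kappa(\varepsilon)$. The convergence of derivatives in (8) now gives $B=o(1)$, and then $\frac{d}{d\tau}A_k^2=1+o(1)$. Hence $A_k^2=\tau+O(\kappa)+o(1)$. Since $\kappa$ is arbitrary, $w(\tau)\to(\mathbf 1,0)$ uniformly on $[1-\varepsilon,1]$.

Estimate (9) therefore applies on that interval. With $\Delta=B+\gamma(2\pi)^{-m/2}c_\varepsilon$, it gives

$$\frac{\varepsilon^2}2\frac d{d\tau}\|\Delta\|_*^2=-\partial_B\ell[\Delta]\le-\frac12\|\Delta\|_2^2+o(\gamma^2).$$

The two norms on $V$ are equivalent, so Grönwall's inequality yields $\|\Delta(1)\|_2\le Ce^{-c/\varepsilon}+o(\gamma)$. This is $o(\gamma)$, because $\varepsilon=L_0^{-\omega/4}$ and $\gamma\ge1/L_0$. Thus $W(t)$ satisfies (10), and the remaining arguments of A.3 and A.6 apply.

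**The case $\omega>4/m$.** Work as in A.5. The final time $\tau_f$ now tends to infinity. Put $T(\tau)=-\log\ell(w(\tau))$ and $v=(1+\kappa)w^*$.

Eventually $G_\varepsilon(v)\le-1$, and by (12), $\ell(Kv)\le Ce^{-K}$ for all $K\ge1$. Inequality (13) then gives $T_f:=T(\tau_f)\to\infty$. The norm bound above gives $|w(\tau)|_\varepsilon\le CT(\tau)$ whenever $T(\tau)\ge1$.

Let $\tau_1$ be the time at which $T=\sqrt{T_f}$. For any choice of times $\tau\in[\tau_1,\tau_f]$, Lemma 3 applies to $w(\tau)/T(\tau)$. By (12), all row losses therefore tend to zero, uniformly on this interval.

In row $r$ the softmax mass off the target is $1-e^{-\ell_r}$, and $v$ has margin at least one. Hence

$$|\dot w|_\varepsilon|v|_\varepsilon\ge-\partial\ell(w)[v]\ge\frac1N\sum_r(1-e^{-\ell_r})=(1-o(1))\,\ell .$$

Since $\dot T=|\dot w|_\varepsilon^2/\ell$, it follows that $|\dot w|_\varepsilon\le(1+o(1))|v|_\varepsilon\dot T$. Integrating from $\tau_1$ gives

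$$|w(\tau_f)|_\varepsilon\le C\sqrt{T_f}+(1+o(1))(1+\kappa)|A^*|\,T_f .$$

As $\kappa$ is arbitrary, Lemma 3 gives $w(\tau_f)/T_f\to w^*$. Lemma 2 and the arguments of A.6 complete the proof. ∎
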